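# The Price of Tractable Inference for Neural Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow polynomial Kolmogorov–Arnold networks (KANs), probabilistic circuits and tensor trains can be integrated against any product density, to any precision, in polynomial time. We prove that some architecture with this property matches the approximation power of deep KANs if and only if $\#\mathsf P\subseteq\mathsf{FP/poly}$. The obstruction appears already at two hidden layers and at very low accuracy. Unless this collapse occurs, no tractable model of polynomial size, whatever its form, captures an inverse-polynomial fraction of the squared $L^2$ norm of $\cos(4\pi\sum x_ix_j)$, where the sum runs over the edges of a square lattice. The same holds for the ground state of an explicit lattice of harmonic oscillators with frequencies in a fixed interval. Under the nonuniform exponential time hypothesis we also determine the optimal size. For every bounded-degree graph with $D$ vertices and treewidth $\tau\ge\log D$, the smallest tractable approximation of the corresponding cosine, at a suitable constant frequency, has size $\exp(\tau^{1+o(1)})$. Tensor networks attain this size.

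## 1. Introduction

Kolmogorov–Arnold networks [1] build multivariate functions from sums and univariate maps. Toscano, Ranftl, Gao, Wang and Karniadakis [2] showed that a KAN with one hidden layer and polynomial outer functions, which they call a TOUCKAN, can be integrated against any product density in polynomial time. They used this to propagate uncertainty, conserve mass, and normalize eigenstates of coupled oscillators in up to five dimensions. Probabilistic circuits [3], tensor trains [4] and generating circuits [5] obtain the same property by other means.

What this property costs in expressive power is less clear. TOUCKANs are universal, but universality does not control size. For deeper polynomial KANs, the inference cost in [2] is a power of the dimension whose exponent is the product of the layer degrees. A better architecture might avoid this growth, especially since a surrogate need only approximate its target. Can any exactly integrable architecture approximate ordinary deep networks with polynomial overhead?

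Three kinds of lower bound bear on this question. Rank and communication arguments are unconditional, but concern particular circuit classes [6–8]. Counting reductions apply to all tractable classes, but concern exact representations, as for affine Boolean functions [9], graph states [10], and models of large treewidth [11, 12]. Leland and Choi [13] and Li et al. [14] allow approximation, and show that it is NP-hard to construct a tractable approximation of a density that encodes a satisfiability instance. Their reductions use events whose probability is already hard to estimate. For a bounded function, every mean is easy to estimate by sampling.

We show that a tractable model with even a slight correlation to a simple bounded target can be used to count exactly. The key idea is to integrate the model against random product weights, chosen so that each Fourier mode of its error is either suppressed or harmless. The suppression adapts the traps used to verify quantum computations [15, 16].

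Our results are the following.

1. Tractable architectures can approximate deep KANs with polynomial overhead if and only if $\#\mathsf P\subseteq\mathsf{FP/poly}$. This collapse already follows from a weak approximation of one explicit network with two hidden layers (Theorem 1).
2. The same equivalence holds for the Gaussian ground state of a gapped harmonic lattice, a member of the oscillator family tested in [2] (Theorem 1).
3. Under the nonuniform exponential time hypothesis, tensor networks have nearly optimal size among all tractable architectures for cosines of quadratic forms, on every bounded-degree graph (Theorem 2).
4. The lower bounds apply to every architecture that permits adding a TOUCKAN and has exact second moments under the uniform measure alone (Corollary 1).

These results place the limit of tractable inference between one and two hidden layers, under an assumption that cannot be weakened.

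## 2. From tractable KANs to tractable architectures

A TOUCKAN has the form $\sum_q\Phi_q\big(\sum_d\Psi_{d,q}(x_d)\big)$ with polynomial $\Phi_q$. We retain only its computational property. A *step density* is a product $\rho(x)=\prod_{d=1}^D\rho_d(x_d)$ of compactly supported, piecewise constant probability densities with finitely many rational values and breakpoints. We write $|\cdot|$ for description length in bits. Logarithms denoted $\log$ are to base two.

**Definition 1 (Tractable architecture).** An *architecture* assigns to each admissible string $\theta$ a dimension $D\le|\theta|$ and a real function $f_\theta\in L^2(\mathbb R^D)$, called a model of size $|\theta|$. It is *tractable* if Boolean circuits of size polynomial in $|\theta|+|\rho|+b$ compute $\int f_\theta\rho$ to within $2^{-b}$, given $\theta$ and a step density $\rho$.

Functions on the unit cube are extended by zero. The models of Section 1 are tractable whenever their univariate integrals can be computed to $b$ bits in polynomial time. For binary inputs, this notion corresponds to virtual-evidence marginalization [9].

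**Definition 2 (Weak approximation).** A function $f$ *captures a fraction* $\delta\in(0,1]$ of a target $F$ if $\|F-f\|^2\le(1-\delta)\|F\|^2$, with $L^2$ norms taken on the domain of $F$.

For example, a relative error of $99\%$ corresponds to $\delta\approx0.02$.

For a graph $G$ on $D$ vertices, define

$$q_G(x)=\sum_{ij\in E(G)}x_ix_j,\qquad F_{G,\omega}(x)=\cos\big(\omega\,q_G(x)\big),\qquad x\in[0,1]^D.$$

Let $\Lambda_L$ be the $L\times L$ square lattice. Our first target is $F_L=F_{\Lambda_L,4\pi}$. Since $4x_ix_j=(x_i+x_j)^2-(x_i-x_j)^2$, the function $q_G$ is a quadratic TOUCKAN. Thus $F_L$ needs only one further neuron.

For the second target, color the lattice sites even and odd as on a chessboard. Let $\psi_L\in L^2(\mathbb R^D)$ be the positive unit vector

$$\psi_L(x)\ \propto\ \exp\Big(-\frac1{256}\sum_{i\text{ even}}x_i^2-64\pi^2\sum_{j\text{ odd}}\Big(x_j-\sum_{i\sim j}x_i\Big)^2\Big).$$

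Write the exponent as $-x^\top Kx/2$. Then $\psi_L$ is the ground state of $-\frac12\nabla^2+\frac12x^\top K^2x$, whose couplings have range at most four and whose frequencies are the eigenvalues of $K$. Here $K=2(I-A)^\top\Sigma(I-A)$, where $\Sigma$ is diagonal with entries $1/256$ and $64\pi^2$, and $A$ is the odd-by-even block of the adjacency matrix. Since $A^2=0$ and $\|A\|\le4$, both $I-A$ and its inverse have norm at most five. All frequencies therefore lie in $[10^{-4},10^5]$, for every $L$.

## 3. Method

Fix a tractable architecture and a model $f=f_\theta$ that captures a fraction $\delta$ of a target. In particular, $\|f\|\le2$ on the domain of the target. Put $s=|\theta|/\delta$, and let $\mathrm{poly}$ denote a polynomial in $s$. No constant or polynomial below depends on $\theta$, $\delta$, or the number of vertices.

### 3.1. Reduction to sign functions

For a graph $H$, let $g_H(y)=(-1)^{q_H(y)}$ on $\{0,1\}^{V(H)}$. Norms on finite sets refer to the uniform probability measure.

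**Definition 3 (Probe).** Let $V=V_1\sqcup\dots\sqcup V_D$, where coordinate $d$ carries a bounded, possibly empty, set of bits $V_d$. A *probe* of $f$ is a function

$$h(y)=\int f(x)\prod_{d=1}^D\phi_d\big(x_d;\,y|_{V_d}\big)\,dx,\qquad y\in\{0,1\}^V.$$

The integral is over the domain of the target. The $\phi_d$ are complex, bounded by $2^{\mathrm{poly}}$, zero outside $[-R,R]$, and constant on the cells $[j/R,(j+1)/R)$, for an integer $R\le\mathrm{poly}$. We say that $f$ *yields* $H$ if it has a probe on $V(H)$ with $\|h-g_H\|^2\le1-\delta/8$.

**Lemma 1 (Signed weights).** For every probe $h$ and integer $\ell$, a circuit of size polynomial in $s+\ell$ computes $\sum_yh(y)\prod_{i\in V}v_i(y_i)$ to within $2^{-\ell}$, given complex weights $v_i(0),v_i(1)$ of $\ell$ bits each.

*Proof.* Store $\theta$ and the values of the $\phi_d$ in the circuit. Polynomially many digits suffice because $\|f\|\le2$. Summing over $y$ inside the integral gives $\int f\prod_d\varphi_d$ with known complex step functions $\varphi_d$. Write $\varphi_d=\sum_{j=0}^3\mathrm i^j\rho_{d,j}$ with $\rho_{d,j}\ge0$, and set

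$$P(t)=\int f\prod_d\sum_{j=0}^3t^j\rho_{d,j}.$$

This polynomial has degree at most $3D$. At $t=1,\dots,3D+1$, the weight is zero or a known multiple of a step density, so tractability supplies $P(t)$. Interpolation gives $P(\mathrm i)$ and amplifies errors by only $2^{O(D\log D)}$. ∎

**Proposition 1 (Transfer).** For every $\Delta'$ there is a constant $C$ with the following property. Let $H$ be bipartite, without isolated vertices, and of maximum degree at most $\Delta'$.

(i) Suppose that $f$ captures a fraction $\delta$ of $F_L$ or $\psi_L$, with $L\ge C$. If $|V(H)|$ and $\log(1/\delta)$ are at most $L/(C\log L)$, then $f$ yields $H$.

(ii) For every $\Delta$ there is $\omega=\omega(\Delta,\Delta')$ such that the following holds. Suppose that $G$ has maximum degree at most $\Delta$ and treewidth $\tau\ge2$, and that $f$ captures a fraction $\delta$ of $F_{G,\omega}$. If $|V(H)|\le\tau/(C\log^C\tau)$, then $f$ yields $H$.

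The proof is in Appendices A and B. The rest of this section extracts precise information from such a poor approximation of $g_H$.

### 3.2. Error suppression via random traps

A *parity model* has variables $U$ and checks $\mathcal C$. Each check $c$ has a scope $U_c$ of one to three variables and a weight $w_c:\{0,1\}\to\mathbb C$. Each variable belongs to between $1$ and $k$ scopes. For an *error* $e\in\{0,1\}^{U\sqcup\mathcal C}$ of Hamming weight $|e|$, define

$$B(e)=\sum_{y\in\{0,1\}^U}\ \prod_{u\in U}(-1)^{e_uy_u}\prod_{c\in\mathcal C}w_c\Big(e_c\oplus\bigoplus_{u\in U_c}y_u\Big),\qquad\|B\|_\lambda=\max_e\lambda^{-|e|}|B(e)|.$$

Our aim is to estimate $B(0)$ with an error proportional to $\|B\|_\lambda$. The graph we use is a many-copy version of the dotted triple-graph of Kashefi and Wallden [16]. Write $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$.

**Lemma 2 (Traps).** Fix integers $k\ge1$ and $\lambda\ge2$. Each parity model has an associated bipartite graph $H$, independent of the weights, with $O(|U|)$ vertices, bounded degree, and no isolated vertices. Given the weights, one can efficiently sample a product function $v(y)=\prod_iv_i(y_i)$ such that

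$$Z_v(S)=\sum_yv(y)\,g_H(y)\,\chi_S(y)$$

always satisfies $Z_v(\varnothing)=B(0)$, and $\mathbb E|Z_v(S)|^2\le\|B\|_\lambda^2$ for every $S\subseteq V(H)$.

*Proof.* Step 1 (the graph). Put $r=\lambda^{2(k+1)}$ and $\Omega=\{0,\dots,2r\}$. Each variable $u$ becomes a cluster of vertices $(u,\alpha)$, with $\alpha\in\Omega$. Each check $c$ becomes a cluster of vertices $(c,\beta)$, with $\beta\in\Omega^{U_c}$. Join $(c,\beta)$ to $(u,\beta_u)$ for every $u\in U_c$.

Step 2 (random roles). Choose independent uniform permutations $\pi_u$ of $\Omega$, and write

$$u^j=(u,\pi_u(j)),\qquad c^j=\big(c,(\pi_u(j))_{u\in U_c}\big).$$

The *data* vertices are the $u^0$ and $c^0$. The *traps* are $u^1,\dots,u^r$ and $c^{r+1},\dots,c^{2r}$. All other vertices are *pinned*. The neighbors of $c^j$ are exactly the $u^j$ with $u\in U_c$. Hence every trap has only pinned neighbors, and the data vertices induce the incidence graph of the parity model.

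Step 3 (weights). Take $(v_i(0),v_i(1))=(1,0)$ at pinned vertices, $(\frac12,\frac12)$ at traps, and $(1,1)$ at each $u^0$. At $c^0$, take $v(z)=\frac12\big(w_c(0)+(-1)^zw_c(1)\big)$, so that $\sum_zv(z)(-1)^{za}=w_c(a)$.

Summing over a trap gives zero if it lies in $S$, and one otherwise. Thus $Z_v(S)=0$ if $S$ contains a trap. Otherwise $Z_v(S)=B(e)$, where $e$ marks the data vertices in $S$. In particular, $Z_v(\varnothing)=B(0)$.

Step 4 (second moment). For each cluster $\nu$, let $X_\nu=0$ if $S$ contains one of its traps. Let $X_\nu=\lambda^2$ if $S$ contains its data vertex but none of its traps, and let $X_\nu=1$ otherwise. By Step 3,

$$|Z_v(S)|^2\le\|B\|_\lambda^2\prod_\nu X_\nu.$$

The data vertex and the $r$ traps of a cluster are exchangeable. If $p_j$ is the probability that exactly $j$ of them lie in $S$, then

$$\mathbb EX_\nu^{k+1}=p_0+\frac{\lambda^{2(k+1)}}{r+1}\,p_1\le1.$$

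Each $\pi_u$ influences at most $k+1$ of the $X_\nu$. Finner's generalized Hölder inequality [17] therefore gives $\mathbb E\prod_\nu X_\nu\le\prod_\nu(\mathbb EX_\nu^{k+1})^{1/(k+1)}\le1$. ∎

### 3.3. Unbiased estimation via random shifts

We next average over the symmetries of $g_H$, as in the standard twirling of graph states [18].

**Proposition 2 (Estimator).** Let the weights take values in a fixed finite subset of $\mathbb C$, and suppose that $f$ yields the graph $H$ of Lemma 2. Then a randomized circuit of size $\mathrm{poly}$, given the weights, returns $B(0)$ with error at most $\frac14\max(1,\|B\|_\lambda)$, with probability at least $3/4$.

*Proof.* Let $h$ be the probe, and expand $hg_H=\sum_Sa_S\chi_S$. Then $\sum_S|a_S|^2=\|h\|^2$. The inequality $\|h-g_H\|^2\le1-\delta/8$ says that $2\operatorname{Re}a_\varnothing\ge\delta/8+\|h\|^2$. Consequently,

$$|a_\varnothing|\ge\delta/16,\qquad|a_\varnothing|^2\ge(\delta/8)\|h\|^2.$$

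Sample $v$ as in Lemma 2 and an independent uniform $\sigma\in\{0,1\}^{V(H)}$. Set

$$Y=\frac1{a_\varnothing}\sum_yv(y)\,g_H(y)\,g_H(y\oplus\sigma)\,h(y\oplus\sigma)=\frac1{a_\varnothing}\sum_Sa_S\,\chi_S(\sigma)\,Z_v(S).$$

Because $q_H$ is quadratic, $g_H(y)g_H(y\oplus\sigma)$ is a product of one-bit functions. After the substitution $y\mapsto y\oplus\sigma$, Lemma 1 computes $Y$ to within $1/20$, with $a_\varnothing$ stored in the circuit.

Orthogonality of the characters and Lemma 2 give

$$\mathbb EY=B(0),\qquad\mathbb E|Y|^2=\frac{\sum_S|a_S|^2\,\mathbb E|Z_v(S)|^2}{|a_\varnothing|^2}\le\frac8\delta\,\|B\|_\lambda^2.$$

By Chebyshev's inequality, the mean of $\lceil800/\delta\rceil$ independent copies is within $\|B\|_\lambda/5$ of $B(0)$ with probability at least $3/4$. ∎

Any decision based on this estimate can be made by a deterministic circuit of size $\mathrm{poly}$. Take a majority of repetitions and fix a random string that works for all inputs [19].

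### 3.4. Protection of small sums via secret sharing

Exact counting depends on sums with almost complete cancellation, which a single error could destroy. We prevent this by splitting each bit into additive shares, as in private circuits [20].

For a polynomial $p$ of degree at most three on $\mathbb F_2^n$ with $p(0)=0$, let $\operatorname{bias}(p)=2^{-n}\sum_x(-1)^{p(x)}$.

**Lemma 3 (Protected sums).** Let $M=n(7n^2+1)$. There is a parity model with $k=5$ and $M^3$ variables whose scopes depend only on $n$. For every $p$ as above, one can compute in polynomial time weights, each zero or an eighth root of unity, such that for $\lambda=2$,

$$B(0)=2^M\operatorname{bias}(p),\qquad\|B\|_\lambda\le2^M\max\big(|\operatorname{bias}(p)|,2^{-n}\big).$$

*Proof.* Step 1 (shares). Divide bits $z_1,\dots,z_M$ into $n$ blocks of size $7n^2+1$. Let $\tilde p(z)$ be $p$ evaluated at the block parities. It has degree at most three and no constant term. For bits $a,b,c$ we have the integer identity

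$$4abc=a+b+c-(a\oplus b)-(a\oplus c)-(b\oplus c)+(a\oplus b\oplus c).$$

Apply it to each monomial of $\tilde p$, repeating a variable when the degree is lower. With $\zeta=e^{\mathrm i\pi/4}$ and $z_I=\bigoplus_{i\in I}z_i$, this gives computable integers $n_I$ such that

$$(-1)^{\tilde p(z)}=\prod_{1\le|I|\le3}\zeta^{\,n_Iz_I}.$$

Step 2 (the model). Represent each share by an $M\times M$ grid of variables. Put an equality check, with $w(0)=1$ and $w(1)=0$, on every grid edge. For each $I$, add a phase check $w(a)=\zeta^{n_Ia}$ whose scope has one variable from each grid in $I$. A share belongs to at most $M^2$ sets $I$, so these scopes can be chosen disjoint. Then $k=5$ and $B(0)=2^M\operatorname{bias}(p)$.

Step 3 (many errors). Fix $e$. If the altered equality checks are inconsistent, then $B(e)=0$. Otherwise their solutions have the form $y_u=z_i\oplus\eta_u$ on grid $i$, where $z$ is free and $\eta$ is fixed. All $2^M$ summands have modulus one, so $|B(e)|\le2^M$. This proves the required bound when $|e|>n$.

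Step 4 (few errors). Suppose that $|e|\le n$, and let $t_i$ equality checks be altered in grid $i$. At most $t_i$ rows and $t_i$ columns contain an altered edge. Since $t_i<M$, the other rows and columns form a set connected by unaltered edges. Normalize $\eta$ to vanish there. Then $\eta$ has at most $\sum_it_i^2\le n^2$ nonzero entries.

Each summand equals $(-1)^{\tilde p(z)}\Theta(z)$ with $|\Theta|=1$. The factor $\Theta$ comes from at most $n$ sign errors, at most $n$ altered phase checks, and at most $n^2$ phase checks that meet the support of $\eta$. It therefore depends on at most $n+3n+3n^2\le7n^2$ shares.

Every block contains a share outside this set. Hence, for uniform $z$, the block parities are independent of $\Theta$, and $B(e)=2^M\operatorname{bias}(p)\,\mathbb E\Theta$. ∎

## 4. Results

### 4.1. Tractable approximation of deep networks

In the next theorem, a KAN may have any depth. Its edge functions are continuous piecewise polynomials with rational data, constant outside a bounded interval. Its size is its description length.

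**Theorem 1 (Equivalence).** The following statements are equivalent.

(a) Some tractable architecture has, for all large $L$, a model of size $L^{O(1)}$ that captures a fraction $L^{-O(1)}$ of $F_L$.

(b) The same holds for $\psi_L$.

(c) Some tractable architecture approximates every KAN of size $S$, uniformly on the unit cube and to within $2^{-b}$, by a model of size $(S+b)^{O(1)}$.

(d) $\#\mathsf P\subseteq\mathsf{FP/poly}$.

Statement (d) says that every counting problem in $\#\mathsf P$ has polynomial-size circuits. It implies $\mathsf{NP}\subseteq\mathsf{P/poly}$ and the collapse of the polynomial hierarchy [19].

*Proof.* Step 1 (the sign of a bias). Assume (a) or (b). Apply Lemma 2, with $\lambda=2$, to the model of Lemma 3. The graph $H$ depends only on $n$, and has bounded degree and $O(n^9)$ vertices. For large $n$ and $L=n^{10}$, Proposition 1 shows that the assumed model yields $H$.

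Proposition 2 then estimates $\operatorname{bias}(p)$ with error at most $\frac14\max(|\operatorname{bias}(p)|,2^{-n})$. The bias is a multiple of $2^{-n}$, so it is positive exactly when the real part of this estimate exceeds $2^{-n-1}$. Positivity of the bias therefore has polynomial-size circuits.

Step 2 (counting). The remaining reduction is standard. Given a Boolean circuit of NAND gates, introduce a variable $y_j$ for each input and gate, and a variable $z_j$ for each gate. If gate $j$ reads $j'$ and $j''$, set

$$p=y_{\rm out}+\sum_{\text{gates }j}z_j\,(y_j+1+y_{j'}y_{j''}).$$

Summing over $z$ enforces the gate equations. Thus $\operatorname{bias}(p)$ is a positive multiple of the number of rejected inputs minus the number of accepted inputs. Deciding its positivity is $\mathsf{PP}$-hard. Since $\mathsf P^{\mathsf{PP}}=\mathsf P^{\#\mathsf P}$ [19], statement (d) follows.

Step 3 (the converse). Assume (d). Let $\theta$ describe a dyadic grid in a box, with cells indexed in binary, and a Boolean circuit that assigns a dyadic value to each cell. After clearing denominators, $\int f_\theta\rho$ is a sum over cells of polynomial-time computable integers. It is thus a difference of two $\#\mathsf P$ functions, so this architecture is tractable.

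Every KAN, as well as $F_L$ and $\psi_L$, can be evaluated to $b$ bits in polynomial time and has a Lipschitz constant of polynomial bit length. Moreover, $\psi_L$ has negligible mass outside a box of polynomial side. Evaluation at the centers of a sufficiently fine grid gives (a), (b) and (c).

Step 4 (from (c) to (a)). Replacing the cosine by a piecewise linear interpolant gives a KAN of size $L^{O(1)}$ within $1/8$ of $F_L$. By (c), a tractable model of polynomial size is within $1/4$ of $F_L$. Since $\|F_L\|\ge1/2$ (Appendix B, Step 2), this gives (a). ∎

**Remark 1 (The depth is sharp).** In a KAN with one hidden layer, Jackson's theorem replaces Lipschitz outer functions by polynomials. For accuracy $\varepsilon$, their degree is polynomial in $1/\varepsilon$, the width, the Lipschitz constants, and the ranges of the inner sums. The result is a TOUCKAN. These parameters are all polynomially bounded for the two-layer network $F_L$, but unless (d) holds it has no small tractable approximation.

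**Remark 2 (Cluster states).** Up to normalization, $g_{\Lambda_L}$ is the two-dimensional cluster state. Suppose that a unit vector has overlap $L^{-O(1)}$ with it, and that its overlaps with product states can be computed to $b$ bits by circuits of size $(L+b)^{O(1)}$. Appendix A and Section 3 apply directly and give (d). The hardness of the exact state [10] thus extends to every state of inverse-polynomial fidelity.

### 4.2. Optimal size of a tractable surrogate

We use the exponential time hypothesis [21] in its nonuniform form. It states that, for some $c>0$ and all large $n$, no circuit of size $2^{cn}$ decides satisfiability of 3-CNF formulas with $n$ clauses.

**Theorem 2 (Optimal size).** Assume this hypothesis. There are an absolute constant $C$ and, for every $\Delta$, a frequency $\omega_\Delta$ such that every tractable architecture satisfies the following bounds.

(i) For large $L$, a model that captures a fraction $\delta$ of $F_L$ or $\psi_L$ has
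$$|\theta|\ge\delta\exp\big(L/\log^CL\big).$$

(ii) If $G$ has maximum degree at most $\Delta$ and sufficiently large treewidth $\tau$, a model that captures a fraction $\delta$ of $F_{G,\omega_\Delta}$ has
$$|\theta|\ge\delta\exp\big(\tau/\log^C\tau\big).$$

Conversely, and unconditionally, tractable tensor networks reach any fixed relative error $\varepsilon>0$ with size $L^{O(L)}$ in case (i), and size $D^{O(1)}(\log D)^{O(\tau)}$ in case (ii).

At fixed relative error below one, the optimal size is therefore $\exp(L^{1+o(1)})$ in case (i). In case (ii) it is $\exp(\tau^{1+o(1)})$ whenever $\tau\ge\log D$. Cubic expanders have $\tau=\Omega(D)$, so they force size $\exp(D^{1-o(1)})$ on every tractable architecture.

The proof uses two known results.

- **Gap MAX-CUT** (the quasilinear PCP theorem [22] with the reductions of [23]). There are constants $\gamma>0$ and $\Delta_0$ and a polynomial-time map from 3-CNF formulas with $n$ clauses to pairs $(J,t)$. The graph $J$ has $N\le n\log^{O(1)}n$ vertices and degree at most $\Delta_0$. Its maximum cut is at least $t$ for satisfiable formulas, and at most $t-\gamma N$ otherwise.
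- **Beneš routing** [24]. There is a bounded-degree graph with $2^a$ inputs, $2^a$ outputs and $O(a2^a)$ vertices in which every matching of inputs to outputs can be routed by vertex-disjoint paths in polynomial time.

*Proof.* Step 1 (one graph for all instances). Take as many vertices as the largest possible $J$. Join each to $\Delta_0$ private inputs and $\Delta_0$ private outputs of a Beneš network. The resulting graph $\Gamma$ has bounded degree and $n\log^{O(1)}n$ vertices. Orienting the edges of $J$ and routing them gives a subdivision of $J$ in $\Gamma$. Regard the vertices of $\Gamma$ as variables and its edges as checks.

Step 2 (weights). Fix an integer $\lambda$ with $\lambda^\gamma\ge8$. On each path representing an edge of $J$, give one check the weight $w(a)=\lambda^a$ and make the others equality checks. Give unused checks the weight $1$. If $\nu$ vertices are unused, then

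$$B(0)=2^\nu\sum_{y\in\{0,1\}^{V(J)}}\lambda^{\operatorname{cut}(y)}.$$

An error $e$ introduces signs and complements the cut indicator on at most $|e|$ edges of $J$. Hence $|B(e)|\le\lambda^{|e|}B(0)$, so $\|B\|_\lambda=B(0)$.

The number $2^{-\nu}B(0)$ is at least $\lambda^t$ for satisfiable formulas. Otherwise it is at most $2^N\lambda^{t-\gamma N}\le\lambda^t/4$. An estimate with relative error $1/4$ separates these cases.

Step 3 (lower bounds). The graph $H$ of Lemma 2 has $n\log^{O(1)}n$ vertices, and its degree is at most an absolute constant $\Delta'$. Put $\omega_\Delta=\omega(\Delta,\Delta')$. For a large constant $C'$, choose $n=\lfloor L/\log^{C'}L\rfloor$ in case (i) and $n=\lfloor\tau/\log^{C'}\tau\rfloor$ in case (ii).

If $\delta$ violates the hypothesis of Proposition 1(i), the claimed bound is trivial. In all other cases the model yields $H$. Proposition 2 then decides satisfiability with circuits of size $s^{O(1)}$, so $s\ge2^{\Omega(n)}$. Taking $C>C'$ proves both bounds.

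Step 4 (upper bounds). For a cosine, replace each factor of $e^{\mathrm i\omega q_G}=\prod_{ij}e^{\mathrm i\omega x_ix_j}$ by its Taylor polynomial of degree $O(\log(D/\varepsilon))$, round the coefficients, and take the real part of the product. This is a tensor network on $G$ with one summation index per edge and monomial leaves. The line graph of $G$ has treewidth below $\Delta(\tau+1)$. Variable elimination [25] therefore integrates the model in $D^{O(1)}(\log D)^{O(\tau)}$ operations.

For $\psi_L$, truncate to a box of polynomial side and tabulate each local factor on a grid with polynomially many cells per coordinate. Each factor involves at most three consecutive rows, so elimination row by row takes $L^{O(L)}$ operations. In both cases, padding the description to the operation count gives a tractable architecture. ∎

### 4.3. Exact second moments under a single measure

Variances and normalization constants are often needed for only one input law. This does not avoid the lower bounds if the architecture permits adding TOUCKAN branches.

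**Corollary 1.** Consider an architecture of functions on the unit cube with two properties.

1. Given $\theta$ and a TOUCKAN $T$ with piecewise constant inner functions and rational data, a description of $f_\theta+T$ can be computed in polynomial time.
2. The integral $\int_{[0,1]^D}f_\theta^2$ can be computed to $b$ bits in polynomial time.

Then the architecture is tractable, so the lower bounds of Theorems 1 and 2 apply to it.

*Proof.* The two properties give $\int f_\theta T=\frac14\int(f_\theta+T)^2-\frac14\int(f_\theta-T)^2$ in polynomial time.

Given a step density $\rho$ and an accuracy $2^{-b'}$, choose $\eta>0$ of polynomial bit length such that $\prod_d(\rho_d+\eta)$ is uniformly that close to $\rho$. This product equals $e^\xi$, where $\xi=\sum_d\ln(\rho_d+\eta)$ is polynomially bounded. Round the logarithms and replace the exponential by a Taylor polynomial of polynomial degree. The result is a one-branch TOUCKAN within $2^{1-b'}$ of $\rho$.

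Property 2 implies $\|f_\theta\|\le2^{|\theta|^{O(1)}}$. Hence $b'=b+|\theta|^{O(1)}$ suffices to compute $\int f_\theta\rho$ to within $2^{-b}$. ∎

## 5. Summary

We have shown that exact integration against product densities is compatible with the approximation power of deep KANs only if counting has polynomial-size circuits, and that this condition is also sufficient. One cosine applied to a quadratic TOUCKAN exhibits the obstruction, as does the ground state of a gapped harmonic lattice. Under the nonuniform exponential time hypothesis, treewidth determines the optimal size for these families, and no tractable architecture substantially improves on tensor networks.

The bounds are asymptotic and their constants are large, so they do not explain the errors observed in low-dimensional experiments. They also concern integration in the given coordinates, since a rotation turns $\psi_L$ into a product.

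Two questions remain open. We do not know whether the lower bounds hold for architectures that support only ordinary marginals, without reweighting. We also do not know whether they hold for arbitrarily weak oscillator couplings.

## Appendix A. Reductions between sign functions

The moves below are the Pauli measurement rules for graph states [26], and Lemma A.2 is a form of the universality of lattice graph states [27]. We give direct proofs with the required size and error bounds.

### A.1. Elementary moves

Write $G\to G'$ if $G'$ is obtained from $G$ by a sequence of the following moves.

- **(M1)** Delete a vertex.
- **(M2)** Complement the edges among the neighbors of a vertex, and delete that vertex.
- **(M3)** For an edge $uw$ of a bipartite graph, write $q_G=y_uy_w+y_uA+y_wA'+Q$ modulo two, where $A,A',Q$ involve neither $u$ nor $w$. Pass to the graph on the other vertices whose form is $AA'+Q$.

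**Lemma A.1.** If $G\to G'$ and $h$ is a probe on $V(G)$, there is a probe $h'$ on $V(G')$ with $\|h'-g_{G'}\|\le\|h-g_G\|$.

*Proof.* For the three moves, use respectively

$$T_ah=h|_{y_w=a},\qquad T_\pm h=\frac1{\sqrt2}\sum_{y_w}(\pm\mathrm i)^{y_w}h,\qquad T_{ab}h=\frac12\sum_{y_u,y_w}(-1)^{ay_u+by_w}h.$$

In each family, the average of $\|Th\|^2$ equals $\|h\|^2$ for every $h$. Put $\sigma=\sum_{j\sim w}y_j$, as an integer. The part of $g_G$ that involves the deleted vertices is mapped respectively to

$$(-1)^{a\sigma},\qquad\frac{1\pm\mathrm i(-1)^\sigma}{\sqrt2}=e^{\pm\mathrm i\pi/4}(\mp\mathrm i)^\sigma(-1)^{\binom\sigma2},\qquad(-1)^{(A+a)(A'+b)}.$$

Here $\binom\sigma2$ is the sum of $y_jy_{j'}$ over pairs of neighbors of $w$. Thus $Tg_G$ is always $g_{G'}$ times a product of one-bit factors of modulus one.

Choose $T$ with $\|T(h-g_G)\|\le\|h-g_G\|$, and divide $Th$ by these factors. Every operation acts on single bits with bounded coefficients. There are $O(D)$ moves, so the final function is a probe. ∎

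Applying (M2) to subdividing vertices shows that every subdivision of a simple graph reduces to that graph.

### A.2. Reduction from a grid

A graph $W$ is an *induced minor* of $G$ if its vertices correspond to disjoint connected *branch sets* in $G$, with two branch sets adjacent exactly when the corresponding vertices are adjacent. This relation is transitive.

**Lemma A.2.** There is an absolute constant $C$ with the following property. If $H$ is bipartite with $m$ edges and no isolated vertices, and $\Lambda_{Cm}$ is an induced minor of $G$, then $G\to H$.

*Proof.* Step 1 (a planar circuit). Denote the bits on the two sides of $H$ by $y_u$ and $z_c$, so that $q_H=\sum_cz_c\ell_c(y)$ with linear forms $\ell_c$. We draw a circuit that computes these forms modulo two.

Give each edge $uc$ its own column and row, keeping the columns of each $u$ consecutive and the rows of each $c$ consecutive. Copy gates along the top feed $y_u$ into its columns. The wire of $uc$ runs down its column and then right along its row. XOR gates down the right side add the rows of $c$.

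Replace each crossing of wires carrying $a$ and $a'$ by the standard planar gadget that computes $a\oplus a'$ and adds it to both. The circuit is acyclic, because all wires between gadgets run down or right. Each gate meets three wires.

Step 2 (a graph of degree three). Introduce bits $y_j,z_j$ for each gate $j$, and let $\mathrm{in}_j$ be the sum of the $y$-bits that it reads. Let $o(c)$ be the gate or input that delivers $\ell_c$. Define a bipartite graph $W$ by

$$q_W=\sum_jz_j(y_j+\mathrm{in}_j)+\sum_cz_c\,y_{o(c)}.$$

Applying (M3) to the edges $z_jy_j$, in topological order, substitutes $\mathrm{in}_j$ for $y_j$. Hence $W\to H$.

The graph $W$ arises from the drawing by splitting each gate into an edge. It has maximum degree three, and a subdivision of it is a subgraph of a grid of side $O(m)$. Refining this grid by a factor of five makes the subdivision induced, with at least four interior vertices on each edge. Therefore $G$ has, as an induced minor, the graph obtained by subdividing each edge of $W$ four times.

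Step 3 (paths). Let $X_u$ be the branch set of $u\in V(W)$. For each edge $uw$ of $W$, take a shortest path from $X_u$ to $X_w$ through the four intervening branch sets. Its interior is an induced path $r_1,\dots,r_l$ with $l\ge4$. Only $r_1$ is adjacent to $X_u$, and only $r_l$ to $X_w$. Call these vertices terminals of $u$ and $w$, respectively. Delete everything except the sets $X_u$ and these paths.

Step 4 (branch sets). The set $X_u$ and its terminals form a connected piece, and no vertex of $X_u$ has a neighbor outside this piece. We remove the vertices $x\in X_u$ one at a time, preserving both properties.

If the piece remains connected without $x$, use (M1). Otherwise use (M2). This joins all neighbors of $x$ that lay in different components, so the neighbors of $x$ become connected. Every other vertex of the piece still has a path to one of them.

In the end, the terminals of $u$ induce a vertex, an edge, a three-vertex path, or a triangle. In a triangle $abc$, let $a'$ be the next vertex on the path of $a$. Applying (M2) at $a$ removes $bc$ and joins $a'$ to $b$ and $c$. Since $l\ge4$, these operations at opposite ends of a path do not interfere. We obtain a subdivision of $W$, so $G\to W\to H$. ∎

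## Appendix B. Transfer from the continuous targets

### B.1. Two theorems on treewidth

**Theorem B.1** ([28]; see [29, Section 1] for this form). There is a constant $C$ such that every planar graph of treewidth at least $Ck$ has $\Lambda_k$ as an induced minor.

**Theorem B.2** ([30, 31]). There is a constant $C$ such that every graph of treewidth $\tau\ge2$ has a set of at least $\tau/(C\log^C\tau)$ vertices on which every matching can be routed by paths that use each edge at most $C$ times.

The second statement follows by taking a well-linked set of size $\Omega(\tau)$ [30] and keeping one vertex from each of the polylogarithmic-size groups in Chuzhoy's grouping theorem [31].

### B.2. Proof of Proposition 1

*Proof.* Step 1 (cell averages). Let $\Pi$ be the orthogonal projection onto functions that vanish outside $[-R,R]^D$ and are constant on the cells of mesh $1/R$. For every $\Phi\in L^2$,

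$$\|\Phi-\Pi f\|^2\le\|\Phi-\Pi\Phi\|^2+\|\Phi-f\|^2.\tag{B.1}$$

The projection is a tensor product over the coordinates. Suppose that in each coordinate we either evaluate $\Pi f$ at a point or integrate it against a bounded function. The result is then the integral of $f$ against a product of step functions, as Definition 3 requires.

Step 2 (cosines). Let $G$ have an edge, and let $\omega=2\pi m$ for a fixed integer $m\ge2$. Put $F=F_{G,\omega}$ and $\Phi=e^{\mathrm i\omega q_G}$. Integrating first over one endpoint of an edge gives

$$\Big|\int\Phi^2\Big|\le\int_0^1\min\Big(1,\frac1{\omega t}\Big)dt=\frac{1+\ln\omega}\omega<\frac12.$$

Hence $\|F\|^2=\frac12+\frac12\operatorname{Re}\int\Phi^2\ge\frac14$. Since $f$ is real,

$$\|\Phi-f\|^2=1-\|F\|^2+\|F-f\|^2\le1-\delta/4.$$

The function $\Phi$ has a polynomial Lipschitz constant, so (B.1) gives $\|\Phi-\Pi f\|^2\le1-\delta/8$ for some $R\le\mathrm{poly}$.

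Write $x=u+t/m$, with $u\in[0,1/m)^D$ and $t\in\{0,\dots,m-1\}^D$. Choose $u$ for which the mean squared error over $t$ is at most $1-\delta/8$. The function $\Phi(u+t/m)$ is $e^{2\pi\mathrm iq_G(t)/m}$ times a product of one-coordinate phases. Dividing $\Pi f(u+t/m)$ by these phases gives a function $h(t)$ with

$$\big\|h-e^{2\pi\mathrm iq_G/m}\big\|^2\le1-\delta/8.\tag{B.2}$$

For $m=2$, this is a probe approximating $g_G$. Lemmas A.1 and A.2 now prove part (i) for $F_L$.

Step 3 (the oscillator). We convert the Gaussian to a sign function with randomly deleted sites, and then use percolation. Both ideas have counterparts for cluster states [32, 33].

The density $\psi_L^2$ has bounded coordinate variances, and $\|\nabla\psi_L\|^2=\frac12\operatorname{tr}K=O(D)$. Chebyshev's inequality outside the box and Poincaré's inequality on each cell give $\|\psi_L-\Pi\psi_L\|^2=O(D/R^2)$. By (B.1), we may assume $\|\psi_L-\Pi f\|^2\le1-\delta/2$.

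Let $\mathcal F$ apply the unitary transform with kernel $2^{-1/2}e^{\mathrm i\pi xt}$ in every odd coordinate. Let $p$ be the $N(0,64)$ density. A Gaussian integral gives

$$\mathcal F\psi_L(x)=e^{\mathrm i\pi q_{\Lambda_L}(x)}\prod_d\sqrt{p(x_d)}.$$

Put $\tilde f=\mathcal F\Pi f/\prod_d\sqrt{p(x_d)}$. For independent $X_d\sim N(0,64)$, unitarity gives

$$\mathbb E\big|\tilde f(X)-e^{\mathrm i\pi q_{\Lambda_L}(X)}\big|^2\le1-\delta/2.\tag{B.3}$$

Let $\mu(t)=\min(p(t),p(t+1))$. The remainder $p(t)-\frac12\mu(t)-\frac12\mu(t-1)$ is nonnegative, and its mass is $\Pr(|X_1|\le\frac12)<1/16$. We may therefore write

$$X_d=u_d+\xi_dy_d.$$

Here the pairs $(u_d,\xi_d)\in\mathbb R\times\{0,1\}$ are independent, $\Pr(\xi_d=0)<1/16$, and the $y_d$ are fair bits independent of everything else. Call a site *open* if $\xi_d=1$, and let $G_\xi$ be the graph induced by the open sites. For fixed $(u,\xi)$, the phase in (B.3) is $g_{G_\xi}(y)$ times a product of one-bit phases.

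Step 4 (percolation). Put $a=\lceil\log L\rceil+5$ and $k=\lfloor L/a\rfloor$. Take $k$ disjoint horizontal strips of height $a$. A strip has no open left–right path only if a path of closed sites, with diagonal steps allowed, joins its top to its bottom. This has probability at most $L\,8^a16^{-a}\le1/32$.

The strips are independent, so more than half fail with probability at most $2^k32^{-k/2}\le2^{-k}$. The same holds for vertical strips. For a suitable constant $C$, the hypothesis on $\delta$ gives $2^{1-k}\le\delta/8$.

Outside these two events, $G_\xi$ has at least $k/2$ disjoint crossings in each direction. The unions of one horizontal and one vertical crossing are connected and pairwise intersecting, and no set of fewer than $k/2$ vertices meets them all. Such a family forces treewidth at least $k/2-1$ [34]. By Theorem B.1, $G_\xi$ has an induced grid minor of side $\Omega(L/\log L)$.

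By Chebyshev's inequality, $\max_d|u_d|\le\mathrm{poly}$ except with probability $\delta/8$. By (B.3), some $(u,\xi)$ avoids all the exceptional events and has conditional squared error at most

$$\frac{1-\delta/2}{1-\delta/4}\le1-\frac\delta4.$$

For this choice, the factors $p(u_d+\xi_dy_d)^{-1/2}$ are at most $2^{\mathrm{poly}}$. Removing the one-bit phases from $\tilde f(u+\xi y)$ therefore gives a probe approximating $g_{G_\xi}$. Lemmas A.1 and A.2 complete part (i).

Step 5 (separating the edges of a general graph). For part (ii), place the vertices of $H$ at distinct vertices of the set in Theorem B.2. Split $E(H)$ into at most $2\Delta'$ matchings and route each of them. Every edge of $G$ is used at most $c$ times, where the integer $c$ depends only on $\Delta'$.

Greedily partition $E(G)$ into $2\Delta^2$ induced matchings $\mathcal M_j$, some possibly empty. Choose distinct primes $p_j\ge2^c$, and put $m=\prod_jp_j$ and $\omega=2\pi m$. Start from (B.2). By the Chinese remainder theorem, write $t_d\equiv\sum_j(m/p_j)t_{d,j}\pmod m$, with $t_{d,j}\in\mathbb Z_{p_j}$. Then

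$$e^{2\pi\mathrm iq_G(t)/m}=\prod_j\prod_{dd'\in E(G)}\exp\Big(\frac{2\pi\mathrm i\,(m/p_j)\,t_{d,j}t_{d',j}}{p_j}\Big).$$

Fix all $t_{d,j}$ for which $\mathcal M_j$ does not cover $d$, choosing values that do not increase the error. Remove the resulting one-coordinate phases. Because the matchings are induced, exactly one factor remains for each edge, and different factors use different variables.

Step 6 (conversion to bits). For its prime $p_j$, each factor is $\sqrt{p_j}$ times a unitary matrix. A unitary map on one index turns it into $\sqrt{p_j}\,\mathbf 1[t=t']$. Apply this map, and those that follow, to $h$ as well.

Restrict both indices to a common set $W\subseteq\mathbb Z_{p_j}$ of size $2^c$, and multiply by $\sqrt{2^c/p_j}$. For uniform $W$, each pair of indices survives with probability at most $2^c/p_j$. Thus every error matrix $r$ satisfies

$$\mathbb E_W\Big[\frac{2^c}{p_j}\cdot\frac1{4^c}\sum_{t,t'\in W}|r(t,t')|^2\Big]\le\frac1{p_j^2}\sum_{t,t'}|r(t,t')|^2.$$

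Averaging over the other variables shows that some $W$ does not increase the error. Identify $W$ with $\{0,1\}^c$ and apply the unitary Walsh transform to one index. The factor becomes $(-1)^{y\cdot y'}$.

Each of these maps acts within single coordinates. Repeating them for every edge gives a probe, with squared error at most $1-\delta/8$, for the graph that has $c$ disjoint edges above each edge of $G$.

Step 7 (assembly). Two further operations preserve both probes and distances. We may append a bit on which neither function depends. We may also multiply both functions by $(-1)^{y_ay_b}$, for two bits carried by the same coordinate.

Append one bit for each vertex of $H$, at its assigned coordinate. Give each routed path its own edge above every edge of $G$ that it traverses. Use the second operation to link consecutive edges, and to link the two ends to the appended bits. Deleting the unused bits leaves a subdivision of $H$, which reduces to $H$. Lemma A.1 completes part (ii). ∎
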